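# Confidence bands for a regression function with incomplete data: exact coverage over all sample sizes and under history-dependent missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Sharadqah and Mojirsheibani obtained a Gumbel limit for the maximal deviation of a kernel estimator of $m(x)=E[Y|X=x]$ when responses are missing at random. Their theorem concerns one sample size and one smooth, positive selection probability. We find the limiting probability that the maximal deviation stays below a moving boundary at all sample sizes from $n$ to $N$, for every $N\in[n,\infty]$. The case $N=n$ gives their limit law. The case $N=\infty$ gives an explicit band that covers $m$ at all points and all sample sizes at once, with probability tending to exactly $1-\alpha$ and no first-order increase in width. This band keeps its limiting coverage when the selection probability is multiplied by an unknown Hölder factor that reacts to earlier data, although the fixed-sample band can then have coverage near zero. The covariate may have any dimension, and any conditional moment above the second suffices. The design density, conditional variance and baseline selection probability need not be continuous, and the last may have zeros.

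## 1 Introduction

A uniform confidence band for a regression curve is commonly calibrated by the limit law of the largest studentized error of a kernel estimator. The method goes back to Bickel and Rosenblatt (1973). It was carried over to regression by Johnston (1982) and Liero (1982), to time series by Liu and Wu (2010), and to multivariate local polynomials by Proksch (2016). Chernozhukov et al. (2014) and Cattaneo et al. (2026) give Gaussian and bootstrap approximations that avoid the limit law.

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Write $f$ for the density of $X$, $m(x)=E[Y|X=x]$ and $\sigma_0^2(x)=\mathrm{Var}(Y|X=x)$. Put $\Delta_i=1$ if $Y_i$ is observed and $\Delta_i=0$ otherwise. In the usual missing at random (MAR) model the triples $(X_i,Y_i,\Delta_i)$ are iid and $P\{\Delta=1|X,Y\}=p(X)$, with $p$ unknown. For this model and $d=1$, Al-Sharadqah and Mojirsheibani (2018) proved a Gumbel limit for an inverse-weighted estimator. Related limits were obtained by Cai et al. (2021) for missing covariates and by Mojirsheibani (2022) for nonignorably missing responses.

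These results concern a sample size fixed in advance. In practice a band may be inspected as the data arrive, and the effort spent on obtaining responses may depend on what has been seen. We therefore let $\mathcal F_i$ be generated by the first $i$ triples, take $(X_i,Y_i)$ independent of $\mathcal F_{i-1}$, and suppose that
$$P\{\Delta_i=1\mid\mathcal F_{i-1},X_i,Y_i\}=p(X_i)\,\rho_i(X_i),\tag{1}$$
where the unknown function $\rho_i$ is $\mathcal F_{i-1}$-measurable. The usual MAR model is the case $\rho_i\equiv1$.

Inference that is valid at all sample sizes is the subject of confidence sequences (Robbins 1970; Waudby-Smith et al. 2024). The closest construction we know is that of Musta and Patilea (2026), who give asymptotic confidence band sequences for hazard and survival functions estimated in one pass. Almost sure laws of the logarithm (Deheuvels and Mason 2004) give inflated bands that eventually contain the curve, but not at a prescribed level. Darling and Erdős (1956) found the limit law of the maximum over sample sizes of a single standardized sum. We know of no published counterpart of that law for the maximal deviation of a kernel regression estimator, even with complete data.

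Our main result, Theorem 2, provides one for every horizon. For long horizons it also shows that the law does not depend on the functions $\rho_i$. Proposition 1 shows that this invariance fails at a single sample size. Theorem 3 extends the earlier result, recalled as Theorem 1, for the original inverse-weighted estimator.

## 2 Main results

### 2.1 Preliminaries and the fixed-sample result

Throughout, the bandwidth at sample size $k$ is $h_k=k^{-\delta}$. In this subsection $d=1$ and $\rho_i\equiv1$.

Let $\epsilon_i$ be bounded, centred iid variables independent of the data. Let $\widehat p_k$ be the Nadaraya–Watson regression of $\Delta_i+\epsilon_i$ on $X_i$, $i\le k$, with kernel $K$ and bandwidth $k^{-\beta}$. Put
$$\widehat Y_i=\frac{\Delta_iY_i}{\widehat p_k(X_i)}+\epsilon_i,\qquad K_i=K\Big(\frac{x-X_i}{h_k}\Big),\qquad \widetilde m_k(x)=\frac{\sum_{i\le k}K_i\widehat Y_i}{\sum_{i\le k}K_i}.$$
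With $c_K=\int K^2$, the studentized error of Al-Sharadqah and Mojirsheibani can be written as
$$\widetilde T_k(x)=\frac{\big|\sum_{i\le k}K_i(\widehat Y_i-m(x))\big|}{\big\{c_K\sum_{i\le k}K_i(\widehat Y_i-\widetilde m_k(x))^2\big\}^{1/2}}.\tag{2}$$

Their assumptions are as follows.

- The response is bounded, $(X,Y)$ has a density, and $f$ has compact support.
- The functions $f,m,\sigma_0^2,p$ have two bounded derivatives. Both $f$ and $\sigma_0^2$ are positive on $[0,1]$, and $p$ is bounded away from zero.
- The kernel is a symmetric, continuously differentiable density with compact support.
- The $\epsilon_i$ have a density. The density and conditional quantiles of the weighted residual satisfy further differentiability conditions.

**Theorem 1** (Al-Sharadqah and Mojirsheibani 2018, Theorem 2). *Under these assumptions, if $1/5<\beta<\delta<1/3$, then*
$$P\Big\{\sqrt{2\delta\log n}\,\Big(\sup_{x\in[0,1]}\widetilde T_n(x)-d_n\Big)\le y\Big\}\to\exp(-2e^{-y}),$$
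*where $d_n=\sqrt{2\delta\log n}+\tfrac12\log\{C_2/(2\pi^2)\}/\sqrt{2\delta\log n}$ and $C_2=\int (K')^2/(2c_K)$.*

Their statement also displays the classical centring for kernels that jump at the ends of their support. We consider only continuous kernels.

### 2.2 The proposed bands

Now let $d\ge1$ and $I=[0,1]^d$. Let $U$ be a closed cube containing $I$ in its interior. Write $B(x,h)=x+[-h,h]^d$, $\xi=Y-m(X)$ and $\mu(dx)=f(x)p(x)\,dx$. Fix an integer $r\ge1$.

**Assumption (A).** For some $q>2$, $\sup_{x\in U}E[|\xi|^q|X=x]<\infty$. Also $\inf_U\sigma_0^2>0$.

**Assumption (B).** The density $f$ is bounded and $fp>0$ almost everywhere on $U$. For some constants $C,D$,
$$\mu(B(x,h'))\le C(h'/h)^D\mu(B(x,h)),\qquad x\in U,\quad 0<h\le h'\le1 .$$

**Assumption (C).** On $U$, $m$ belongs to the Hölder class of some order $\gamma\in(0,r+1]$.

**Assumption (D).** The kernel $K$ is a Lipschitz probability density on $\mathbb R^d$ supported in $[-A,A]^d$.

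**Assumption (E).** Model (1) holds with $\rho_0\le\rho_i\le1$ and $|\rho_i(x)-\rho_i(x')|\le C|x-x'|^a$, for constants $\rho_0>0$, $a\in(0,1]$ and $C$. Subject to these bounds, $\rho_i$ may depend in any measurable way on $i$, on the past data, and on the starting size $n$ below.

Assumption (B) holds with $D=d$ if $f$ is bounded and $fp$ is bounded away from zero on $U$, however irregular it is. It holds with $D=d+b$ if instead $fp$ is comparable on $U$ to $|x-x_0|^b$, with $b>0$ and $x_0\in I$.

We use the local polynomial fit to the complete cases (see Chu and Cheng 1995 for the local linear version). Let $\mathbf r(z)$ be the vector of monomials of degree at most $r$, beginning with $1$, and let $e_1$ be the first unit vector. With $z_i=(X_i-x)/h_k$, set
$$l_{ki}(x)=\Delta_i\,e_1^\top\Big\{\sum_{j\le k}\Delta_j(\mathbf r\mathbf r^\top K)(z_j)\Big\}^{-1}(\mathbf rK)(z_i),\qquad \widehat m_k(x)=\sum_{i\le k}l_{ki}(x)Y_i,$$
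$$V_k^2(x)=\sum_{i\le k}l_{ki}^2(x)\{Y_i-\widehat m_k(x)\}^2,\qquad T_k(x)=\frac{|\widehat m_k(x)-m(x)|}{V_k(x)} .$$
Put $T_k(x)=\infty$ if it is undefined. The constants depend on the equivalent kernel $K_*=e_1^\top(\int\mathbf r\mathbf r^\top K)^{-1}\mathbf rK$ through
$$\Lambda=\frac{\int\nabla K_*\nabla K_*^\top}{\int K_*^2},\qquad \kappa=\frac{(\det\Lambda)^{1/2}}{2\pi^{(d+1)/2}} .$$
With $\ell_k=d\delta\log k$, define
$$d_k=\sqrt{2\ell_k}+\frac{\frac{d-1}2\log\ell_k+\log\kappa}{\sqrt{2\ell_k}},\qquad G_k=\sqrt{2\ell_k}\,\Big(\sup_{x\in I}T_k(x)-d_k\Big).$$
If $d=r=1$ and $K$ is symmetric, then $K_*=K$ and $d_n$ is the centring in Theorem 1.

Finally, for a standard Brownian motion $\mathbb B$, let
$$H(T)=E\exp\sup_{0\le t\le T}\{\sqrt2\,\mathbb B(t)-t\}=(2+T)\Phi(\sqrt{T/2})+\sqrt{T/\pi}\,e^{-T/4}.$$
The function $\Omega(T)=H(T)-T$ increases from $\Omega(0)=1$ to $\Omega(\infty)=2$.

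**Theorem 2.** *Let (A)–(E) hold and let $1/(2\gamma+d)<\delta<1/D$. Let $N=N_n\in[n,\infty]$. Let $y_n:[\log n,\infty)\to\mathbb R$ have Lipschitz constant $L_n\le L$ and satisfy $|y_n(s)|\le Ls^{1/3}$, for a fixed $L$. Suppose that either*

*(i) $\rho_i\equiv1$; or*

*(ii) $N/n\to\infty$ and $L_n\to0$.*

*Then, as $n\to\infty$,*
$$P\{G_k\le y_n(\log k)\text{ for all integers }k\in[n,N]\}-e^{-\Theta_n}\to0,$$
*where*
$$\Theta_n=2\,\Omega\big(\ell_n\log(N/n)\big)\,e^{-y_n(\log n)}+2d\delta\int_{\log n}^{\log N}s\,e^{-y_n(s)}\,ds\ \in(0,\infty].$$

Evaluating $\Theta_n$ for particular boundaries gives the following.

**Corollary 1.** *Let (A)–(E) hold, with $\delta$ as above, and let $y\in\mathbb R$.*

*(a) If $\rho_i\equiv1$ and $\ell_n\log(N/n)\to T<\infty$, then*
$$P\Big\{\max_{n\le k\le N}G_k\le y\Big\}\to\exp\{-2H(T)e^{-y}\}.$$
*In particular, $P\{G_n\le y\}\to\exp(-2e^{-y})$.*

*(b) Fix $\eta>0$ and put $y_{n,k}=2\log\ell_k+\eta\log(\ell_k/\ell_n)-\log(\eta d\delta)$. For every mechanism allowed by (E),*
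$$P\Big\{\sup_{k\ge n}(G_k-y_{n,k})\le y\Big\}\to\exp(-2e^{-y}).$$

Let $x^{(\alpha)}$ solve $\exp(-2e^{-x})=1-\alpha$. By part (b), the probability that
$$m(x)\in\widehat m_k(x)\pm V_k(x)\Big(d_k+\frac{x^{(\alpha)}+y_{n,k}}{\sqrt{2\ell_k}}\Big)\quad\text{for all }x\in I\text{ and all }k\ge n\tag{3}$$
tends to exactly $1-\alpha$. Sampling may therefore be stopped by any rule after time $n$, and the limiting coverage remains at least $1-\alpha$. Neither $p$ nor the $\rho_i$ have to be estimated.

The fixed-sample law has no such robustness.

**Proposition 1.** *Let (A)–(D) hold, with $Y$ bounded and $\delta$ as above. For every $y$ and $\varepsilon>0$ there are $\rho_0>0$ and mechanisms satisfying (E), with each $\rho_i$ identically $1$ or identically $\rho_0$, such that $\limsup_nP\{G_n\le y\}\le\varepsilon$.*

The next result contains Theorem 1 as a special case with $N=n$. It also proves that the artificial variables $\epsilon_i$ can be dropped, which Al-Sharadqah and Mojirsheibani observed numerically.

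**Theorem 3.** *Let $d=1$ and $\rho_i\equiv1$. Let (A) and (D) hold, with $K$ symmetric and $f$ bounded. On $U$, let $f,\sigma_0^2,m',p'$ be Lipschitz and let $f,p$ be bounded away from zero. The choice $\epsilon_i\equiv0$ is allowed. If*
$$(1-\delta)/4<\beta<\delta<1,$$
*then the conclusion of Theorem 2 holds for every $N\in[n,\infty]$, with $\widetilde T_k$ in place of $T_k$ and $K_*=K$.*

**Remark 1.** The multiplier of $V_k$ in (3) is $1+O(\log\log k/\log k)$ times its fixed-sample value. Under the assumptions of Theorem 1 and with $r=1$, the variance formulas in the Appendix show that the ratio of the squared width of (3) to that of the band from Theorem 1 converges in probability, at each $x$, to
$$\frac{\sigma_0^2(x)}{\sigma_0^2(x)+\{1-p(x)\}m^2(x)+p(x)E\epsilon_1^2}\le1 .$$
This gain comes from using the complete cases instead of inverse weights.

**Remark 2.** The term $2\log\ell_k$ in $y_{n,k}$ is critical. For $y_n(s)=2\log s+y$ and $N=\infty$ we have $\Theta_n=\infty$, so the simultaneous coverage tends to zero. Likewise, the band from Theorem 1 fails for some $k\in[n,1.01n]$ with probability tending to one.

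## 3 Concluding remarks

Theorem 2 covers the passage from a single sample size to unlimited monitoring. Under MAR, the fixed-sample law changes once of order $n/\log n$ further observations may be inspected. Over long horizons, the law is the same for all the history-dependent mechanisms in (E).

Like Theorem 1, our results are asymptotic and require undersmoothing. We obtain no rate for the coverage error and have not studied finite-sample accuracy.

## 4 Appendix: Proofs

Constants $c,C>0$ may change from line to line. They do not depend on $x,k,n$ or the mechanism. A statement indexed by $k$ holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(k^{-M})$ for every $M$. Write $\Psi=1-\Phi$, $\ell=\ell(s)=d\delta s$, and
$$u(s,y)=\sqrt{2\ell}+\big(\tfrac{d-1}2\log\ell+\log\kappa+y\big)/\sqrt{2\ell}.$$
Thus $G_k\le y$ means $\sup_IT_k\le u(\log k,y)$.

Besides the standard inequalities of Bernstein, Freedman, Efron–Stein, Dudley and Borell, we use four results.

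**(T1) Soft local times** (Popov and Teixeira 2015, Section 4). Consider a Poisson process of points $(z,t)$, $t>0$, with intensity $\mathfrak m(dz)\,dt$, where $\mathfrak m$ is a finite measure on a Euclidean space. Let $g$ be a probability density with respect to $\mathfrak m$. Let $E$ be the least number for which the graph of $Eg$ meets a point $(z,t)$. This point is a.s. unique, $z$ has density $g$, and $E$ is an independent standard exponential. The other points, lowered by $Eg$, form a copy of the process independent of $(z,E)$.

**(T2) Quantile coupling** (Bobkov 2018). Let a sum $\Sigma$ of independent centred variables $\xi_i$ have variance one. For $b\ge1$, its Wasserstein distance of order $b$ from $N(0,1)$ is at most $C_b(\sum E|\xi_i|^{b+2})^{1/b}$. Hence, for any variance, if $|\xi_i|\le\zeta$, the quantile coupling with a standard normal $G$ satisfies $\|\Sigma-(\mathrm{Var}\,\Sigma)^{1/2}G\|_b\le C_b\zeta$ for all $b\geq 1$.

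**(T3) Poisson approximation** (Arratia et al. 1989). Suppose each of finitely many events $E_i$ is independent of the collection of its non-neighbours. Then
$$\Big|P\Big(\bigcap E_i^c\Big)-e^{-\sum P(E_i)}\Big|\le\sum P(E_i)P(E_j)+\sum_{i\ne j}P(E_i\cap E_j).$$
The sums on the right run over ordered neighbouring pairs, and each event is its own neighbour.

**(T4) Hypercontractivity** (Nelson 1973). The Ornstein–Uhlenbeck operator with correlation $\varrho$ is a contraction from $L^{1+\varrho^2}$ to $L^2$ of Gaussian measure.

### Proof of Theorem 2

Steps 1–4 replace $T_k$ by a Gaussian field that does not depend on the mechanism, evaluated along a random surface that does. Steps 5–7 compute the probability of a crossing along that surface.

**STEP 1. The weights.** For $x\in I$ and large $s$, let $h=e^{-\delta s}$, $\mu_x=\mu(B(x,h))$, and
$$\Gamma=\frac1{\mu_x}\int(\mathbf r\mathbf r^\top K)\Big(\frac{v-x}h\Big)\mu(dv),\qquad \varphi_{x,s}(v)=e_1^\top\Gamma^{-1}(\mathbf rK)\Big(\frac{v-x}h\Big).$$
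Put $\psi_{x,s}=\varphi_{x,s}/\|\varphi_{x,s}\|$, where norms and inner products are those of $L^2(U,\sigma_0^2d\mu)$.

By (B), every cube of radius comparable to $h$, centred within $Ch$ of $x$, has mass comparable to $\mu_x$. By compactness and (D), for every unit vector $\mathbf a$ the function $(\mathbf a^\top\mathbf r)^2K$ exceeds a fixed $c$ on some cube of fixed radius. The same holds with $K^2$. Hence the eigenvalues of $\Gamma$ lie in $[c,C]$, and $\|\varphi_{x,s}\|^2\asymp\mu_x$.

For $|x-x'|\le Ch$ and $|s-s'|\le C$ we claim that
$$\|\psi_{x,s}-\psi_{x',s'}\|\le C\Big(\frac{|x-x'|}h+|s-s'|\Big),\qquad\|\psi_{x',s}\pm\psi_{x,s}\|\ge c\,\frac{|x-x'|}h .\tag{4}$$
The scalar $\mu_x$ cancels from $\psi$, so we may hold it fixed as $(x,s)$ varies. Then $\Gamma$ and $\Gamma^{-1}$ are Lipschitz in $(x/h,s)$, and so is $\varphi$ in the supremum norm. This gives the first bound.

For the second, the definition of $\Gamma$ gives $\int\psi_{x,s}(v)(v-x)\,d\mu=0$ and $\int\psi_{x,s}\,d\mu\asymp\mu_x^{1/2}$. Therefore
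$$c\,|x-x'|\,\mu_x^{1/2}\le\Big|\int(\psi_{x',s}\pm\psi_{x,s})(v)\,(v-x)\,d\mu\Big|\le Ch\,\mu_x^{1/2}\|\psi_{x',s}\pm\psi_{x,s}\|.$$

Next fix $\varepsilon>0$. By the theorems of Lebesgue and Egorov there is a set $I_\varepsilon\subset I$, of measure at most $\varepsilon$, with the following property. For $g=fp$ and $g=fp\sigma_0^2$, we have $g(x_0+h\,\cdot)/g(x_0)\to1$ in $L^1_{\rm loc}$ as $h\to0$, uniformly over $x_0\in I\setminus I_\varepsilon$. Uniformly over such $x_0$ and bounded $z,z'$, as $s,u\to\infty$,
$$u^2\|\psi_{x_0+hz/u,s}-\psi_{x_0+hz'/u,s}\|^2\to(z-z')^\top\Lambda(z-z').\tag{5}$$

To prove this, use the coordinate $(v-x_0)/h$ and replace $\mu_x$ by $h^d(fp)(x_0)$. For Lipschitz $F$ with compact support, $u\{F(\cdot-z/u)-F\}\to-z^\top\nabla F$ boundedly and almost everywhere, and $\int\nabla F=0$. So $\Gamma$ tends to $\int\mathbf r\mathbf r^\top K$ and changes by $o(1/u)$ with $z$. Consequently $\varphi\to K_*$, and $u$ times its increment tends to $-z^\top\nabla K_*$, in the rescaled $L^2$ norm. Since $\int K_*\nabla K_*=0$, the rescaled norm of $\varphi$ changes by $o(1/u)$. This proves (5).

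**STEP 2. Poisson representation and truncation.** Take $z=(x,y,\Delta)$, and let $\mathfrak m$ equal $p(x)P_{X,Y}(dx,dy)$ on $\{\Delta=1\}$ and $P_{X,Y}$ on $\{\Delta=0\}$. Given the past, the $i$th triple has density $\rho_i$ on $\{\Delta=1\}$ and $1-p\rho_i$ on $\{\Delta=0\}$. Iterating (T1) realizes the data from a single Poisson process.

Let $\Pi$ be the part of this process with $\Delta=1$. Its points have a location $v$ and a height $t$, with intensity $\mu(dv)\,dt$, and a mark distributed as $\xi$ given $X=v$. *The complete cases among the first $k$ observations are exactly the points of $\Pi$ on or below the graph of*
$$\tau_k(v)=\sum_{i\le k}E_i\,\rho_i(v),$$
where the $E_i$ are iid standard exponentials. If observation $i$ is complete, its height is $\tau_i(X_i)$.

We have $|\sum_{i\le k}E_i-k|\le\sqrt k\log k$ w.o.p. On this event, for large $k$,
$$\rho_0k/2\le\tau_k\le2k,\qquad|\tau_k(v)-\tau_k(v')|\le Ck|v-v'|^a.\tag{6}$$

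For $v\in U$ and $t\ge1$, put $\nu(v,t)=t\,\mu(B(v,t^{-\delta}))$. By (B),
$$ct^{1-D\delta}\le\nu(v,t)\le Ct^{1-d\delta}.$$
Set $\nu(v,t)=0$ for $t<1$. Fix $\varsigma$ with $\max(1/q,1/4)<\varsigma<1/2$. Call a point *large* if
$$|\xi|>\zeta(v,t):=C_1+\nu(v,t)^\varsigma,$$
and *small* otherwise. Choose $C_1$ so that a point is small with conditional probability at least $1/2$.

Put $\bar\xi=\xi-E[\xi\mid v,t,\text{small}]$ for small points and $\bar\xi=0$ for large ones. Then $E[\bar\xi|v,t]=0$. By (A), $|\xi-\bar\xi|\le C\zeta^{1-q}$ for small points. Also, both $E[\bar\xi^2|v,t]$ and $E[\xi^21_{\rm small}|v,t]$ equal $\sigma_0^2(v)+O(\zeta^{2-q})$.

Fix $x\in I$ and a deterministic $h\asymp h_k$. Write $\nu=k\mu_x$, which is at least $ck^{1-D\delta}$, and consider the window $\mathcal W=B(x,Ch)\times(0,Ck]$. Since $D\delta<1$, (B) gives $ct\mu_x\le\nu(v,t)\le C\nu$ on $\mathcal W\cap\{t\ge1\}$. On that set, for small $c'>0$,
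$$\zeta^{-q}\le C(t\mu_x)^{-1+c'}\,t^{-(1-D\delta)(q\varsigma-1)} .$$
If $c'<(1-D\delta)(q\varsigma-1)$, integration gives
$$\sup_{\mathcal W}\zeta\le C\nu^\varsigma,\qquad\int_{\mathcal W}\zeta^{-q}\,d\mu\,dt\le C\mu_x^{c'}\le Ck^{-c}.\tag{7}$$
In particular $\int_{\mathcal W}\zeta^{j-q}\,d\mu\,dt\le C\nu^{j\varsigma}$ for $j=1,2$.

By (7), the number of large points in a window is Poisson with mean $O(k^{-c})$. Every window lies in one of $O(h^{-d})$ enlarged windows. So, with probability $1-O(k^{-2})$, no window contains more than a fixed number $C_0$ of large points.

**STEP 3. Gaussian coupling.** We construct a white noise $W$ on $U\times(0,\infty)$, with control measure $\sigma_0^2\,d\mu\,dt$, that has the following property. Let $F$ be any fixed Lipschitz function supported in $[-A,A]^d$. Put $F_x(v)=F((v-x)/h)$, $F_i=\Delta_iF_x(X_i)$ and $\tau=\tau_k(x)$. Let $\sum'$ run over the small complete cases with $i\le k$. Then w.o.p., uniformly in $x\in I$,
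$$\sum_{i\le k}F_i=\tau\!\int F_x\,d\mu+O(k^{-c}\nu),\qquad{\sum}'F_i\xi_i^2=\tau\!\int F_x\sigma_0^2\,d\mu+O(k^{-c}\nu),\tag{8}$$
$${\sum}'F_i\xi_i=\int_{U\times(0,\tau]}F_x\,dW+O(k^{-c}\nu^{1/2}).\tag{9}$$

We use Bernstein's inequality in this form: a Poisson sum with variance $v^2$ and terms bounded by $M$ is within $O(v\log k+M\log^2k)$ of its mean, w.o.p.

*Construction.* Fix a small $\iota\in(0,1-\delta)$. For each integer $j\ge1$, divide the log-heights $(j,j+1]$ into dyadic intervals of length $\asymp e^{-\iota j}$. Divide $U$ by the dyadic cubes of side $\asymp e^{-(\delta+\iota)j}$. Call the products *boxes*.

For a box $\mathcal B$, let $\Sigma_{\mathcal B}$ be the sum of $\bar\xi$ over its points, and let $v_{\mathcal B}=\int_{\mathcal B}\sigma_0^2\,d\mu\,dt$. Conditionally on the locations and heights of its small points, couple $\Sigma_{\mathcal B}$ to a standard normal $G_{\mathcal B}$ by (T2). Set $W(\mathcal B)=v_{\mathcal B}^{1/2}G_{\mathcal B}$, and complete $W$ inside the box by an independent white-noise bridge. At heights up to $e$, choose $W$ independently.

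Then $W$ is a white noise independent of the large points. The contents of different boxes, meaning both points and noise, are independent.

If $\mathcal B\subset\mathcal W$, Bernstein's inequality and (7) show that the conditional variance of $\Sigma_{\mathcal B}$ is $v_{\mathcal B}+O(\nu^{2\varsigma})$ w.o.p. Here we used $\varsigma>1/4$. By (T2) and Markov's inequality,
$$|\Sigma_{\mathcal B}-W(\mathcal B)|\le k^\iota\nu^\varsigma\quad\text{w.o.p.}$$

*Flat surfaces.* First replace the sample by all points of height at most $t$, and $\tau$ by $t$, for a fixed integer $t\asymp k$. Then (8) follows from Bernstein's inequality and (7). In the second sum the terms are $O(\nu^{2\varsigma})$ and the variance is $O(\nu^{1+2\varsigma})$. Similarly, replacing $\xi$ by $\bar\xi$ in (9) costs $O(\nu^\varsigma)$, even when the errors are summed in absolute value over $\mathcal W$.

Approximate $F_x1_{(0,t]}$ by a step function. On each box with heights inside $(k^{1-\iota/2},t]$, let it equal one of the values of $F_x$ there, and let it vanish elsewhere. These boxes have side $O(hk^{-\iota/2})$, and the omitted heights have total length $O(k^{1-\iota/2})$. So the approximation error has variance $O(k^{-\iota/2}\nu)$, in both the centred Poisson sum and the Gaussian integral. It is therefore $O(k^{-c}\nu^{1/2})$ w.o.p.

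The step function involves $O(k^{(d+1)\iota})$ boxes. Its Poisson sum and Gaussian integral thus differ by $O(k^{(d+2)\iota}\nu^\varsigma)$. For small $\iota$ this is $O(k^{-c}\nu^{1/2})$.

*The actual surface.* By (6) there is an integer $t\asymp k$ with $t\le\tau_k\le t+Ckh^a$ on $B(x,Ah)$. For each fixed $t$, the slab $B(x,Ah)\times(t,t+Ckh^a]$ contains $O(k^{-c}\nu)$ points w.o.p. The sum of $\xi^2$ over its small points obeys the same bound. This settles (8).

For (9), the remaining contribution is
$$\sum_{i\le k}F_i\,1\{t<\tau_i(X_i)\le t+Ckh^a\}\,\bar\xi_i .$$
For fixed $t$, reveal $(E_i,X_i,\Delta_i)$ before $\xi_i$. The sum is then a martingale with increments $O(\nu^\varsigma)$. Its predictable variation is at most $C$ times the number of points in the slab. By Freedman's inequality it is $O(k^{-c}\nu^{1/2})$ w.o.p. The same bound holds for the oscillation of the Gaussian integral as its upper limit runs through the slab.

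Finally, take a union bound over the integers $t\asymp k$ and a polynomially fine grid of $x$. Between grid points, the sums are w.o.p. Lipschitz with polynomial constants, and the Gaussian integrals are controlled by the Dudley and Borell inequalities. This proves (8) and (9).

**STEP 4. Studentization.** Define the continuous Gaussian field
$$Z(x,w,s)=e^{-w/2}\int_{U\times(0,e^w]}\psi_{x,s}\,dW .$$
Its covariance is $e^{-|w-w'|/2}\langle\psi_{x,s},\psi_{x',s'}\rangle$. Put $Z_k(x)=Z(x,\log\tau_k(x),\log k)$. For $w,s=\log k+O(1)$, (4) and the Dudley and Borell inequalities show that, w.o.p., $|Z|\le\log k$ and polynomially small changes of $w$ change $Z$ by a polynomially small amount.

Take $h=h_k$ and apply (8) and (9) to the entries of $\mathbf r\mathbf r^\top K$, $\mathbf r\mathbf r^\top K^2$ and $\mathbf rK$. First,
$$l_{ki}=\Delta_i(\tau\mu_x)^{-1}\{e_1^\top\Gamma^{-1}+O(k^{-c})\}(\mathbf rK)(z_i),$$
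with an error vector that does not depend on $i$. Hence, with $\omega=\|\varphi_{x,\log k}\|/(\tau^{1/2}\mu_x)\asymp\nu^{-1/2}$,
$${\sum}'l_{ki}\xi_i=\omega\{Z_k(x)+O(k^{-c})\},\qquad{\sum}'l_{ki}^2\xi_i^2=\omega^2\{1+O(k^{-c})\}.$$
Also $\sum|l_{ki}|\le C$ and $\sum l_{ki}^2\le C\omega^2$.

Let $S^2=\sum l_{ki}^2\xi_i^2$ and $T^\circ=|\sum l_{ki}\xi_i|/S$, with the large points included. Then $S\ge\omega/2$. Each large point contributes at most $1$ to $T^\circ$, because $|l_{ki}\xi_i|\le S$. Outside the event of probability $O(k^{-2})$ from Step 2, it follows that $T^\circ=O(\log k)$.

The weights reproduce polynomials of degree $r$. So the bias is $O(h^\gamma)$, which is $O(k^{-c}\omega)$ since $\delta>1/(2\gamma+d)$. By the triangle inequality,
$$|V_k-S|\le C\omega\big(h^{\gamma\wedge1}+|\widehat m_k(x)-m(x)|\big)=O(k^{-c}S).$$
Thus $T_k=T^\circ+O(k^{-c})$. With probability tending to one, for all $k\ge n$ and $x\in I$,
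$$\begin{aligned}T_k(x)&\le|Z_k(x)|+C,\\ T_k(x)&=|Z_k(x)|+O(k^{-c})\quad\text{if }\mathcal W\text{ contains no large point.}\end{aligned}\tag{10}$$

We now remove the windows that do contain large points. At each integer level $j$, partition $I$ into cubes of side $\asymp e^{-\delta j}$. For any constant $C'$, Borell's inequality gives
$$P\{\sup|Z|>\sqrt{2d\delta j}-C'\}\le\exp(-d\delta j+C\sqrt j),$$
where the supremum is over one cube and $|w-j|,|s-j|\le C'$.

Call a cube *exceptional* if it lies within $Ce^{-\delta j}$ of a large point of height at most $Ce^j$, or within $Ce^{-\delta j}$ of the boundary of a dyadic cube of side at least $cj^{-1/a}$. The second condition is needed in Step 7. By (7), the expected proportion of exceptional cubes is $O(e^{-cj})$, and their positions are independent of $W$. Sum the last display over exceptional cubes and over $j\ge\log n-C$. With probability tending to one, $|Z|\le\sqrt{2d\delta j}-C'$ on all of them.

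Take $C'$ large. By (10), neither $T_k$ nor $|Z|$ then comes within $1$ of the threshold on an exceptional cube. Everywhere else, $T_k=|Z_k|+O(k^{-c})$.

**STEP 5. Crossings in one block.** Let $Q\subset I$ be a cube of side at least $h=e^{-\delta s}$. Let $J$ be an interval with $|J|\le1$, let $|y|\le Cs^{1/3}$, and put $u=u(s,y)$. Define
$$E^+(Q,J,s,y)=\Big\{\sup_{x\in Q,\,w\in J}\ \sup_{|s'-s|\le s^{-3/5}}|Z(x,w,s')|>u-1/s\Big\}.$$
Define $E^-$ in the same way, with an infimum over $s'$ and the level $u+1/s$. Put $\theta=2|Q|H(\ell|J|)e^{-y}$. We show that, for each $\varepsilon>0$ and all large $s$,
$$|P(E^\pm)-(1-e^{-\theta})|\le\theta\,\big(\varepsilon+C|Q\cap I_\varepsilon|/|Q|\big).\tag{11}$$
The argument is the double-sum method of Pickands (1969); see also Piterbarg (1996).

*Two Gaussian facts.* Let $\Xi=\Xi_u$ be a centred continuous Gaussian field on a fixed rectangle, with $u^2E\{\Xi(t)-\Xi(t')\}^2\le C|t-t'|$. Regress on a point $t_0$ of maximal variance:
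$$\Xi(t)=\varrho(t)\Xi(t_0)+\chi(t)/u .$$
Here $|\varrho|\le1$, $\chi(t_0)=0$, and $\chi$ is independent of $\Xi(t_0)$. By the Dudley and Borell inequalities, the fields $\chi$ are tight and $\sup|\chi|$ has uniformly sub-Gaussian tails.

For $z\ge1$ and $b\ge0$ we have $\Psi(z-b)\le e^{2zb}\Psi(z)$. Hence, if $\mathrm{Var}\,\Xi\le\sigma^2$ with $1\le\sigma\le2$, and $v\asymp u$, then
$$P\{\sup|\Xi|>v\}\le C\,\Psi(v/\sigma).\tag{12}$$

Suppose next that the variances equal one and that $u\{\Xi-\Xi(t_0)\}$ converges in covariance to a field $\chi_\infty$. Let $\mathcal S$ denote the supremum, or the supremum over some coordinates of the infimum over the others. Conditioning on $\Xi(t_0)=u-z/u$ and using dominated convergence gives
$$\begin{aligned}P\{\mathcal S\,\Xi>u\}&=\frac{e^{-u^2/2}}{u\sqrt{2\pi}}\int e^{z-z^2/(2u^2)}P\Big\{\mathcal S\,\frac{\chi-u^2(1-\varrho)}{\varrho}>z\Big\}\,dz\\&\sim\Psi(u)\,E\exp\mathcal S\big(\chi_\infty-\tfrac12\mathrm{Var}\,\chi_\infty\big).\end{aligned}\tag{13}$$

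*Single cells.* Fix a large integer $R$. Split $Q$ into equal cubes of side $(1+o(1))Rh/u$. If $\ell|J|\ge R$, split $J$ into equal intervals of length $T'/\ell$ with $T'\in[R,2R]$. Otherwise leave $J$ whole and put $T'=\ell|J|$. Call the products *cells*.

Divide each cell into $R^d\max(1,\lceil T'\rceil)$ equal *unit cells*, of side $\sim h/u$ and length at most $1/\ell$. The definition of $u$ gives
$$(u/h)^d\,\Psi(u)\,(2\pi)^{-d/2}(\det\Lambda)^{1/2}\sim e^{-y}.\tag{14}$$
So the number of unit cells is $\asymp\theta/\Psi(u)$. By (4) and (12), each has crossing probability at most $C\Psi(u)$. These constants do not depend on $R$. The cells whose cubes lie in $I_\varepsilon$ therefore contribute at most $C\theta|Q\cap I_\varepsilon|/|Q|$.

Along any sequence of the other cells, pass to a subsequence on which $T'$ converges. By (5), formula (13) applies with
$$\chi_\infty(z,t)=z^\top\mathbf N+\sqrt2\,\mathbb B(t),\qquad z\in[0,R]^d,\quad t\in[0,T'],$$
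where $\mathbf N\sim N(0,\Lambda)$ is independent of $\mathbb B$. The coordinate $s'$ disappears in the limit, by (4) and $us^{-3/5}\to0$. The shifts $\pm1/s$ are negligible because $u/s\to0$. Crossings of both signs in one cell have probability $o(\Psi(u))$, by Borell's inequality.

Each such cell thus has crossing probability $(2+o(1))\Psi(u)\mathcal H_RH(T')$, uniformly, where
$$\mathcal H_R=E\exp\sup_{z\in[0,R]^d}\big(z^\top\mathbf N-\tfrac12z^\top\Lambda z\big)=\frac{(\det\Lambda)^{1/2}}{(2\pi)^{d/2}}\int\sup_{z\in[0,R]^d}e^{-(v-z)^\top\Lambda(v-z)/2}\,dv .$$
The last integral is $R^d(1+O(1/R))$, and $H(T)=T+O(1)$. By (14), the cell probabilities sum to
$$\theta\,\{1+O(1/R)+o(1)+O(|Q\cap I_\varepsilon|/|Q|)\}.$$

*Pairs.* Call two cells neighbours if their cubes are within $3Ah$ in the maximum norm. The independence required in (T3) holds because $W$ is a white noise.

Consider two unit cells at lattice distance $i$, in neighbouring cells. By (4) and the covariance formula, all correlations between them satisfy $1-|\varrho|\ge c(i-C)_+/u^2$. Apply (12) to the sum and the difference of the two fields, on the product of their parameter sets. The probability that both cross is then at most $C\Psi(u)e^{-ci}$.

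The proportion of unit cells within distance $i$ of another cell is $O(i/R)$. So the second sum in (T3) is $O(\theta/R)$. The first is $O(\theta u^{d+2}\Psi(u))=o(\theta)$. Choosing $R$ large proves (11).

**STEP 6. The past does not predict a crossing.** Let $E$ be one of the events $E^\pm$, with $e^{-y}\le C$, and let $\varpi\asymp s^{-5/6}$. Let $\pi$ be the conditional probability of $E$ given $W$ at log-heights up to $\inf J-\varpi$. We claim that
$$\mathrm{Var}\,\pi\le C\exp(-cs^{1/6}).\tag{15}$$
This use of hypercontractivity is borrowed from the theory of noise sensitivity (Benjamini et al. 1999).

Partition $U$ into $O(h^{-d})$ cubes $\mathfrak c$ of side $\asymp h$. Let $E_{\mathfrak c}$ be $E^+$ restricted to those $x$ within $2Ah$ of $\mathfrak c$, and let $\pi_{\mathfrak c}$ be its conditional probability. Resampling the past noise over $\mathfrak c$ changes $1_E$ only if $E_{\mathfrak c}$ occurs before or after the resampling. The Efron–Stein inequality therefore gives $\mathrm{Var}\,\pi\le2\sum_{\mathfrak c}E\pi_{\mathfrak c}^2$.

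The process $w\mapsto e^{-w/2}W(\cdot\times(0,e^w])$ is a stationary Ornstein–Uhlenbeck process. Its Markov property and (T4), with $\varrho=e^{-\varpi/2}$, give
$$E\pi_{\mathfrak c}^2\le P(E_{\mathfrak c})^{2/(1+e^{-\varpi})}\le P(E_{\mathfrak c})^{1+\varpi/3}.$$
By (12) and (14), $P(E_{\mathfrak c})\le Csh^d$. Hence $\mathrm{Var}\,\pi\le Cs(Csh^d)^{\varpi/3}$, which proves (15).

**STEP 7. Completion.** Write $s_0=\log n$ and $s_1=\log N$, and extend $y_n$ as a constant to the left of $s_0$. Let $\mathcal C$ be the event that $G_k>y_n(\log k)$ for some $k\in[n,N]$. We argue along subsequences.

*Reductions.* It suffices to treat bounded $\Theta_n$. Indeed, suppose that $\Theta_n\to\infty$, and fix $M_0$. Lower $s_1$ to the least value not below $\min(s_1,2s_0)$ at which $\Theta_n\ge M_0$. If $\Theta_n$ still exceeds $M_0$, add the constant $\log(\Theta_n/M_0)=O(s_0^{1/3})$ to $y_n$. These changes preserve the hypotheses and increase $P(\mathcal C^c)$. The bounded case then gives $\limsup P(\mathcal C^c)\le e^{-M_0}$, and $M_0$ is arbitrary.

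By monotone convergence for each $n$, we may also assume $s_1<\infty$. Since $\Theta_n$ is bounded and $y_n$ is Lipschitz, $e^{-y_n}\le C$ within any bounded distance of $[s_0,s_1]$. Note also that $u(s,y_n(s))$ changes by $o(1/s)$ when $s$ changes by $s^{-3/5}$.

The inclusions of events below hold outside an event of vanishing probability, by Steps 2–4.

*Short horizons.* Suppose that (i) holds and $s_1-s_0\le s_0^{-3/5}$. Then $\log\tau_k=\log k+O(k^{-1/3})$. By Step 4, $\mathcal C$ lies between $E^-$ and $E^+$ with arguments $(I,[s_0,s_1],s_0,y_n(s_0))$. For these arguments $\theta=\Theta_n(1+o(1))$, so (11) proves the theorem.

*Blocks.* In the remaining cases, divide each $(j,j+1]$ into dyadic intervals $J$ of length $\asymp j^{-2/3}$. Divide $I$ into dyadic cubes $Q$ of side $\asymp j^{-1/a}$, nonincreasing in $j$. The *block* $b=(Q,J)$ is the region with locations in $Q$ and log-heights in $J$. It is a union of boxes, so different blocks have independent contents.

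Split $J$ into an initial dyadic piece $J'$ of length $\varpi_j\asymp j^{-5/6}$ and the remainder $J''$. Let $Q^\circ$ be $Q$ without a rim of width $Ce^{-\delta j}$, so that the events below depend only on the noise over $Q$. The rim lies in exceptional cubes and can be ignored.

Put $M=s_0^{-2/3}$ in case (i), and let $M$ be a large constant in case (ii). The *inner* family consists of the blocks with $J\subset[s_0+M,s_1-M]$. The *outer* family consists of those for which $J$ meets $[s_0-M,s_1+M]$. Define
$$\theta_b=2|Q|\int_J\ell(w)e^{-y_n(w)}\,dw .$$
For either family,
$$\sum_b\theta_b=\Theta_n+o(1),\qquad\max_b\theta_b\to0.\tag{16}$$
In case (i), this holds because $M=o(\min(1,s_1-s_0))$ and the integrand varies by a bounded factor on unit intervals. In case (ii), the integrand is asymptotically constant, in ratio, on stretches of diverging length at both ends. In both cases the first term of $\Theta_n$ is negligible.

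*The sample size in a block is known in advance.* Let $k_b$ be the first $k$ with $\sup_Q\log\tau_k>\inf J-\varpi_j$. By the construction in Step 2, $k_b$ is determined by the Poisson points outside the column of $\Pi$ that lies over $Q$ and above log-height $\inf J-\varpi_j$. This column is also a union of boxes.

In case (ii), let $s_b$ be the point of $j^{-1}\mathbb Z\cap[j-C,j+C]$ nearest to $\log k_b$. In case (i), simply put $s_b=\inf J$. Then $s_b$ takes $O(j)$ values, and $y_n(s_b)=y_n(w)+o(1)$ uniformly for $w\in J$. Here case (ii) uses $L_n\to0$.

By (6), $\log\tau_k$ varies by $O(1/j)$ on $Q$. Moreover $\tau_k-\tau_{k_b}\ge\rho_0(k-k_b)-O(\sqrt k\log k)$ for $k\ge k_b$. So if $x\in Q$ and $\log\tau_k(x)$ is within $k^{-1/3}$ of $J$, then
$$|\log k-s_b|\le Cj^{-2/3}\le s_b^{-3/5}.$$
Conversely, for every $x\in Q$, each $w\in J$ is within $k^{-1/3}$ of $\log\tau_k(x)$ for some $k$.

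Write
$$E_b^\pm=E^\pm(Q^\circ,J'',s_b,y_n(s_b)),\qquad E_b'=E^+(Q^\circ,J',s_b,y_n(s_b)).$$
Step 4 now gives
$$\bigcup_{\rm inner}E_b^-\ \subset\ \mathcal C\ \subset\ \bigcup_{\rm outer}(E_b^+\cup E_b').\tag{17}$$

To bound $P(E_b')$, condition on everything outside the column, which fixes $s_b$. Apply (11) and (15) to each possible value of $s_b$. This gives
$$P(E_b')\le Cj^{-1/6}\theta_b+Cj\exp(-cj^{1/6}).$$
There are only polynomially many blocks at level $j$, so $\sum_bP(E_b')\to0$.

*Exploration.* Fix one family and write $E_b$ for its events $E_b^-$ or $E_b^+$. First reveal everything outside its blocks, including the points with $\Delta=0$. Let the graph of $\tau$ rise continuously as in (T1). Reveal a block at the first moment when $\sup_Q\log\tau=\inf J$, breaking ties in a fixed order.

Up to that moment the graph has met only revealed points. So the identity of the next block $b$, and its value $s_b$, are determined by what has been revealed. The content of $b$ is independent of that information. Since the cubes are nested, all the noise over $Q$ and below $b$ is already known.

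The conditional probability $\pi_b$ of $E_b$ just before $b$ is revealed is therefore the variable $\pi$ of Step 6, evaluated at $s=s_b$. After $b$ is revealed, $E_b$ is decided. Apply (11) and (15) to every possible value of $s_b$, and use $H(\ell|J''|)\sim\ell|J|$. We obtain
$$\sum_bE|\pi_b-\theta_b|\le C\varepsilon\,\Theta_n+o(1).$$
As $\varepsilon$ is arbitrary, the left side tends to zero.

Finally, as in Serfling (1975), we compare with independent trials. After $i$ blocks have been revealed, put
$$\mathcal M_i=1\{\text{no revealed }E_b\text{ occurs}\}\prod_{b\text{ unrevealed}}(1-\theta_b).$$
When $b$ is revealed, the conditional mean of the increment of $\mathcal M_i$ is at most $|\pi_b-\theta_b|$ in absolute value. Summing gives
$$\Big|P\Big(\bigcap_bE_b^c\Big)-\prod_b(1-\theta_b)\Big|\le\sum_bE|\pi_b-\theta_b|\to0 .$$
Together with (16) and (17), this proves Theorem 2. $\Box$

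### Proof of Proposition 1

Take $C_1$ so large that no point is large. Fix $T\ge4$, and put $\rho_0=T^{-2}$ and $n'=\lceil ne^{-T/\ell_n}\rceil$. Use $\rho_i\equiv1$ up to and including the first $k\in[n',n]$, if any, at which
$$\sup_{x\in I}k^{-1/2}\Big|\sum_{i\le k}\Delta_i\psi_{x,\log n}(X_i)\xi_i\Big|>u(\log n,y+1).$$
Use $\rho_i\equiv\rho_0$ afterwards. By (9) and (11), the switch occurs with probability tending to $1-\exp\{-2H(T)e^{-y-1}\}$.

Suppose it occurs at time $k$, and let $x$ be a maximizer. Between times $k$ and $n$, the sum at $x$ changes by a martingale increment $\mathcal M$ with conditional variance at most $\rho_0nT/\ell_n$. Also $\tau_n/k\le1+(\rho_0T+o_p(1))/\ell_n$. By (9) and (10),
$$G_n\ge y+1-\rho_0T-(2\ell_n/n')^{1/2}|\mathcal M|-o_p(1).$$
Chebyshev's inequality gives
$$\limsup_nP\{G_n\le y\}\le\exp\{-2H(T)e^{-y-1}\}+8/T .$$
This is below $\varepsilon$ for large $T$. $\Box$

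### Proof of Theorem 3

Regard $Y^*=\Delta Y/p(X)+\epsilon$ as a fully observed response. Its regression function is $m$, and $\xi^*=Y^*-m(X)$ satisfies (A). Its conditional variance
$$\sigma_*^2=\{\sigma_0^2+(1-p)m^2\}/p+E\epsilon^2$$
is Lipschitz on $U$. Apply Steps 1–3 to this response, with $\mu(dx)=f(x)\,dx$ and $r=D=1$. It suffices to prove (10) for $\widetilde T_k$, since the rest of the proof uses nothing else about the statistic.

Write $h=h_k$. Since $K$ is symmetric and $f$ is Lipschitz, the off-diagonal entries of $\Gamma$ are $O(h)$. With $\omega^2=khc_Kf(x)\sigma_*^2(x)$, (8) and (9) give
$${\sum}'K_i\xi_i^*=\omega\{Z_k(x)+O(k^{-c})\},\qquad c_K{\sum}'K_i\xi_i^{*2}=\omega^2\{1+O(k^{-c})\}.$$
Put $\|v\|_K^2=c_K\sum K_iv_i^2$, $S=\|\xi^*\|_K$ and $T^\circ=|\sum K_i\xi_i^*|/S$. Then $S\ge c\sqrt{kh}$ and $K_i|\xi_i^*|\le CS$. So $T^\circ$ satisfies (10), and $T^\circ=O(\log k)$.

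Let $\varepsilon_k$ be the supremum of $|\widehat p_k-p|$ over a fixed neighbourhood of $I$ whose closure lies in the interior of $U$. Taylor expansion and Bernstein's inequality give, w.o.p.,
$$\varepsilon_k=O\big(k^{-2\beta}+k^{-(1-\beta)/2}\log k\big)=O\big(k^{-c}(kh)^{-1/2}\big),$$
because $(1-\delta)/4<\beta<\delta$. These inequalities also force $\delta>1/5$.

Write $\widehat Y_i-m(x)=\xi_i^*+\{m(X_i)-m(x)\}+R_i$, where $|R_i|\le C\varepsilon_k(1+|\xi_i^*|)$ whenever $K_i\ne0$. By the Cauchy–Schwarz inequality,
$$\Big|\sum K_iR_i\Big|\le C\varepsilon_k\sqrt{kh}\,S=O(k^{-c}S).$$
By Bernstein's inequality,
$$\sum K_i\{m(X_i)-m(x)\}=O\big(kh^3+h\sqrt{kh}\log k\big)=O(k^{-c}S).$$
So the numerator of (2) is $S\{T^\circ+O(k^{-c})\}$. By the triangle inequality for $\|\cdot\|_K$, the denominator differs from $S$ by at most
$$CS\{\varepsilon_k+h+(T^\circ+1)(kh)^{-1/2}\}=O(k^{-c}S).$$
Hence $\widetilde T_k=T^\circ+O(k^{-c})$ uniformly in $x$, and (10) follows. $\Box$
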